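\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Optimal self-normalized deviation inequalities for symmetric random vectors with application to Hotelling's $T^2$-statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q_n$ be the squared self-normalized sum of $n$ independent symmetric random vectors in $\RR^d$. We study how heavy its tail can be when $d$ may be comparable to $n$, and prove an exponential inequality valid for all $n$ and $d$. When $d$ divides $n$, the worst case for $\PP(Q_n\ge x)$, up to an absolute constant factor, consists of $d$ orthogonal blocks of equal size, provided that $x\le d+\sqrt{nd}/50$. A phase transition occurs at $x$ of order $\sqrt{nd}$, after which the worst case has many small blocks and one giant block. We find the exact worst-case large deviation rate on both sides of the transition, up to $x=d+cn$. The main tool is a dimension-free stability estimate for the geometric Brascamp--Lieb inequality. The results give the worst-case size of Hotelling's test under symmetry.
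\end{abstract}

\begin{keyword} Self-normalized sums; Hotelling's statistic; Brascamp--Lieb inequality; large deviations
\MSC Primary 60E15; 60F10; 62H15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\RR^d$, $1\le d<n$, each symmetric about the origin. Write
$$S_k=\sum_{i=1}^k\xi_i,\qquad \Sigma_n=\sum_{i=1}^n\xi_i\xi_i^{\top},\qquad Q_k=S_k^{\top}\Sigma_n^{+}S_k,$$
where $\Sigma_n^+$ is the Moore--Penrose inverse. Hotelling's $T^2$-statistic is an increasing function of $Q_n\in[0,n]$. Hence the size of Hotelling's test, when only symmetry is assumed, is
$$p_{n,d}(x)=\sup\PP(Q_n\ge x),$$
the supremum being over all such sequences. The study of this problem goes back to Efron \cite{E69} for $d=1$ and to Eaton and Efron \cite{EE70} for general $d$. Pinelis \cite{P94} proved that
\begin{equation}\label{pin}
p_{n,d}(x)\le \frac{2e^3}{9}\,\PP(\chi_d^2\ge x).
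\end{equation}
This bound ignores the sample size. For $d=1$, Fan \cite{F16} took the sample size into account. With Euclidean normalization, his inequality reads
\begin{equation}\label{fan}
\PP\Big(\max_{1\le k\le n}S_k/\sqrt{\Sigma_n}\ge u\sqrt n\Big)\le e^{-n\psi(u)},\qquad 0<u<1,
\end{equation}
where $\psi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. Random signs show that exponential moments can give nothing better.

In high dimension the sample size matters much more. The variance of $Q_n$ is about $2d(1-d/n)$ at worst when $\Sigma_n$ is invertible, whereas $\chi^2_d$ has variance $2d$. So (\ref{pin}) is on the wrong scale even for typical fluctuations when $d$ is proportional to $n$. The sharp Hanson--Wright inequality of Sk\'orski \cite{S26}, applied to the off-diagonal part of the quadratic form in Section \ref{sec3}, gives a Bernstein-type bound with the right variance, but does not identify the worst-case exponent. At the other end, Odlyzko's lemma \cite{O88} says that $p_{n,d}(n)=2^{d-n}$. For limit theorems on $T^2$, which do not address the worst case, see Dembo and Shao \cite{DS06} and the recent papers \cite{JLWZ26,LPZ26,LSSX26}.

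The purpose of this paper is to obtain the counterpart of (\ref{fan}) in every dimension and to find the least favourable distributions. These turn out to be of two kinds, separated by a phase transition. Section \ref{sec2} contains the results and their application to $T^2$, and Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}

Throughout, $g$ is standard normal and $\eps_1,\eps_2,\dots$ are independent uniform signs. The letters $c,C$ without index denote positive absolute constants, which may change from line to line. For real $k>0$, $m\ge1$ and $\lambda>0$, define
\begin{gather*}
z(k,\lambda)=\log\EE\cosh^k\big(g\sqrt{\lambda/k}\big),\qquad
f(\lambda)=\max_{y\in\RR}\Big\{\log\cosh y-\frac{y^2}{2\lambda}\Big\},\\
\Lambda(m,\lambda)=\max_{1\le k\le m}\big\{z(k,\lambda)+(m-k)f(\lambda)\big\}.
\end{gather*}
All three are set to $0$ at $\lambda=0$. Note that $f(\lambda)=0$ exactly when $\lambda\le1$.

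Split $\{1,\dots,n\}$ into blocks of sizes $k_1,\dots,k_d$, and let $\xi_i=\eps_ie_j$ on the $j$th block, where $(e_j)$ is the standard basis. We call this a \emph{block design}. Then $Q_n$ is a sum of independent variables $W_{k_j}^2$, where $W_k$ is distributed as $(\eps_1+\dots+\eps_k)/\sqrt k$, and
$$\log\EE e^{\lambda Q_n/2}=\sum_{j=1}^d z(k_j,\lambda).$$
When all blocks have size $n/d$, we write $Q^{=}$ for $Q_n$. By Laplace's method $z(k,\lambda)/k\to f(\lambda)$ as $k\to\infty$. Thus $f$ is the contribution of one observation in a very large block.

\begin{theorem}\label{th1}
Let $\xi_1,\dots,\xi_n$ be independent symmetric random vectors in $\RR^d$, and let $m=n/d$. For all $\lambda\ge0$,
\begin{equation}\label{lap}
\EE e^{\lambda Q_n/2}\le e^{d\Lambda(m,\lambda)},
\end{equation}
and for all $x>0$,
\begin{equation}\label{main}
\PP\Big(\max_{1\le k\le n}Q_k\ge x\Big)\le B_{n,d}(x):=\inf_{\lambda\ge0}\exp\Big\{d\Lambda(m,\lambda)-\frac{\lambda x}2\Big\}.
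\end{equation}
For $\lambda>0$, the function $h(k)=z(k,\lambda)-kf(\lambda)$ increases up to a point $m_*(\lambda)\in(0,\infty]$ and decreases afterwards. This point is infinite if and only if $\lambda\le1$, and $(\lambda-1)^2m_*(\lambda)$ has a positive finite limit as $\lambda\downarrow1$. If $m$ is an integer and $m\le m_*(\lambda)$, then $Q^{=}$ attains equality in (\ref{lap}).
\end{theorem}

For example, if $n=2d$ and $0<u\le\tanh\frac12$, then $B_{n,d}((1+u)d)=e^{-d\psi(u)}$. This exponent is more than twice the exponent $\frac d2(u-\log(1+u))$ given by (\ref{pin}).

For $x$ of order $n$, each dimension costs only a constant factor in (\ref{fan}).

\begin{corollary}\label{co1}
For $0<u<1$, let $\lambda=u^{-1}\operatorname{artanh}u$ and $\gamma(u)=\max_{k\ge1}e^{h(k)}$. Then, for all $n$ and $d$,
$$\PP\Big(\max_{1\le k\le n}Q_k\ge nu^2\Big)\le\gamma(u)^de^{-n\psi(u)},$$
and $\gamma(u)\le2+o(1)$ as $u\to1$.
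\end{corollary}

In geometric terms, at most $\gamma(u)^d2^ne^{-n\psi(u)}$ points of $\{-1,1\}^n$ lie within distance $\sqrt{n(1-u^2)}$ of a $d$-dimensional subspace. Odlyzko's lemma is the limit $u\to1$.

The next theorem passes from exponential moments to the tails themselves. It is a finite-sample form of (\ref{pin}).

\begin{theorem}\label{th2}
Assume that $d$ divides $n$. For all $x\le d+\sqrt{nd}/50$,
\begin{equation}\label{comp}
\PP(Q^{=}\ge x)\le p_{n,d}(x)\le C\,\PP(Q^{=}\ge x).
\end{equation}
If moreover $x>d$, these probabilities lie between two absolute positive multiples of
$$\frac{B_{n,d}(x)}{1+(x-d)/\sqrt d}.$$
\end{theorem}

When $m>m_*(\lambda)$, the formula for $\Lambda$ suggests blocks of size $m_*(\lambda)$, with all remaining observations in one giant block. But $m_*(\lambda)$ need not be an integer, and neither need $m$. We show that near the transition no distribution can imitate fractional blocks. Let $z^\circ(\cdot,\lambda)$ be the linear interpolation of $z(\cdot,\lambda)$ between consecutive integers, and put
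$$\Lambda^\circ(m,\lambda)=\max_{1\le k\le m}\big\{z^\circ(k,\lambda)+(m-k)f(\lambda)\big\}.$$
Let $k_*$ be the least maximizer of $h$ over the positive integers, with $k_*=\infty$ for $\lambda\le1$.

\begin{theorem}\label{th3}
There are absolute constants $m_0$ and $\lambda_0>1$ with the following property. Suppose that either $m=n/d$ is an integer and $0\le\lambda\le\lambda_0$, or $m\ge m_0$ and $1\le\lambda\le\lambda_0$. Then
\begin{equation}\label{int}
\EE e^{\lambda Q_n/2}\le e^{d\Lambda^\circ(m,\lambda)}.
\end{equation}
If $m\le k_*$, equality holds for the design with blocks of sizes $\lfloor m\rfloor$ and $\lceil m\rceil$. If $m>k_*$, equality holds up to an absolute constant factor for the design with $d-1$ blocks of size $k_*$ and one block containing all other observations.
\end{theorem}

This yields the worst-case large deviation rate. Define
$$I(m,q)=\sup_{\lambda\ge0}\Big\{\frac{\lambda q}2-\Lambda(m,\lambda)\Big\},\qquad
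I^\circ(m,q)=\sup_{\lambda\ge0}\Big\{\frac{\lambda q}2-\Lambda^\circ(m,\lambda)\Big\}.$$

\begin{theorem}\label{th4}
Fix real numbers $1<q<m$, and let $n=\lfloor md\rfloor$ with $d\to\infty$. All limit points of $-d^{-1}\log p_{n,d}(qd)$ lie in $[I(m,q),I^\circ(m,q)]$, and $I^\circ(m+1,q)\le I(m,q)$. Moreover,
$$\lim_{d\to\infty}\frac1d\log p_{n,d}(qd)=-I^\circ(m,q)$$
in each of the following cases:
\begin{itemize}
\item[(a)] $m$ is an integer and $q\le1+c(m-1)$;
\item[(b)] $C\sqrt m\le q\le cm$.
\end{itemize}
In case (b) with $m$ an integer, $p_{n,d}(qd)/\PP(Q^{=}\ge qd)$ grows exponentially in $d$.
\end{theorem}

The last assertion shows that the order $\sqrt{nd}$ in Theorem \ref{th2} is optimal. We do not determine the exact rate for all $(m,q)$. In general, the theorem says that the exponent in (\ref{main}) is reached with $n+d$ observations.

Finally, consider Hotelling's statistic
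$$T^2=n\,\bar\xi^{\top}\widehat\Sigma^{-1}\bar\xi,\qquad \bar\xi=\frac{S_n}n,\qquad \widehat\Sigma=\frac1{n-1}\sum_{i=1}^n(\xi_i-\bar\xi)(\xi_i-\bar\xi)^{\top}.$$
One has $T^2=(n-1)Q_n/(n-Q_n)$, see \cite{EE70}. We take this as the definition when $\widehat\Sigma$ is singular. The preceding theorems therefore give the following.

\begin{corollary}
Let $t>0$ and $x=nt/(n-1+t)$. For independent symmetric observations,
$$\PP(T^2\ge t)\le B_{n,d}(x).$$
If $d$ divides $n$ and $x\le d+\sqrt{nd}/50$, the worst-case size of the test $\{T^2\ge t\}$ is $\PP(Q^{=}\ge x)$, up to an absolute constant factor.
\end{corollary}

\section{Proofs of Theorems}\label{sec3}

The sequences $(\xi_i)$ and $(\eps_i\xi_i)$ have the same law. Replace the first by the second and condition on $(\xi_i)$. Then $Q_k=|P(\eps_1,\dots,\eps_k,0,\dots,0)^\top|^2$, where $P=(\xi_i^\top\Sigma_n^+\xi_j)$ is an orthogonal projection of rank at most $d$. Enlarging its range can only increase $Q_k$. For upper bounds we may thus assume that
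$$Q_k=\Big|\sum_{i\le k}\eps_iv_i\Big|^2,\qquad\sum_iv_iv_i^\top=\mathrm{Id}_d,$$
with nonrandom $v_i$. Discard the zero vectors, and put
$$c_i=|v_i|^2,\qquad m_i=1/c_i\ge1,\qquad u_i=v_i/|v_i|,\qquad\rho_{ij}=\langle u_i,u_j\rangle.$$
Then
\begin{equation}\label{frame}
\sum_ic_iu_iu_i^\top=\mathrm{Id}_d,\quad\sum_ic_i=d,\quad\sum_ic_im_i\le n,\quad\sum_jc_j\rho_{ij}^2=1.
\end{equation}
Under (\ref{frame}), the Brascamp--Lieb inequality \cite{BL76} in the form of Ball \cite{B89} states that for all probability densities $p_i$ on $\RR$,
\begin{equation}\label{BL}
\mathcal I(p):=\int_{\RR^d}\prod_ip_i(\langle y,u_i\rangle)^{c_i}\,dy\le1.
\end{equation}
Our first step follows Ball's treatment of sections of the cube, where equal blocks are also extremal. Let $G$ be standard normal in $\RR^d$ and $Z(\lambda)=\EE e^{\lambda Q_n/2}$. Then $Z(\lambda)=\EE\prod_i\cosh(\sqrt\lambda\langle G,v_i\rangle)$. Since $|y|^2=\sum c_i\langle y,u_i\rangle^2$,
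\begin{equation}\label{id}
\log Z(\lambda)=\sum_ic_iz(m_i,\lambda)+\log\mathcal I(p),
\end{equation}
where $p_i(t)$ is proportional to $e^{-t^2/2}\cosh^{m_i}(t\sqrt{\lambda/m_i})$.

To optimize over the $m_i$ we need the shape of $h$. A change of variable gives
\begin{equation}\label{hU}
e^{h(k)}=\sqrt{\frac{2k}{\pi\lambda}}\int_0^\infty e^{-kU_\lambda(y)}dy,\qquad U_\lambda(y)=\frac{y^2}{2\lambda}-\log\cosh y+f(\lambda).
\end{equation}
The functions $\phi$ and $D$ in the next lemma come from the criteria of Chicone \cite{C87} and Schaaf \cite{S85} for monotonicity of periods of oscillators.

\begin{lemma}\label{shape}
Let $U$ be smooth and even, with $\min U=0$, $U'''>0$ on $(0,\infty)$ and $\liminf_{y\to\infty}U(y)/y^2>0$. If $U(0)>0$, assume also that $D:=5U'''^2-3U''U''''$ is positive at each $y>0$ where $U''(y)>0$. Put
$$F(k)=\sqrt k\int_0^\infty e^{-kU(y)}dy.$$
There is $k_0\in(0,\infty]$, finite if and only if $U(0)>0$, such that $F'>0$ on $(0,k_0)$ and $F'<0$ on $(k_0,\infty)$. Moreover, $(\log F)''<0$ wherever $F'\ge0$.
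\end{lemma}

\noindent\emph{Proof.} On $[0,\infty)$, the function $U'$ is strictly convex and vanishes at $0$. So $U$ has a single zero $y_0\ge0$ there, $U'(y)$ has the sign of $y-y_0$ for $y>0$, and $U''(y_0)>0$ if $y_0>0$. Let $s_0=\sqrt{U(0)}$, and let $\ell(s)$ be the length of $\{y>0:U(y)\le s^2\}$. We first show that $\ell'$ is strictly increasing on $(0,s_0)$ and strictly decreasing on $(s_0,\infty)$.

Let $y(s)$, $s>-s_0$, be the inverse of $y\mapsto\operatorname{sign}(y-y_0)\sqrt{U(y)}$, and let $\phi=U/U'^2$. Then $y'^2=4\phi(y)$, so
$$y''=2\phi'(y),\qquad\phi'=(U'^2-2UU'')/U'^3.$$
The numerator vanishes at $y_0$ and has derivative $-2UU'''$. Hence $y''(s)<0$ for $s>0$. This settles the range $s>s_0$, where $\ell(s)=y(s)$.

For $0<s<s_0$ we have $\ell(s)=y(s)-y(-s)$. It suffices to show that $\phi$, which is smooth at $y_0>0$, is strictly convex on $(0,\infty)$. We have $\phi''=N/U'^4$, where
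$$N=UM-3U'^2U'',\qquad M=6U''^2-2U'U'''.$$
Where $U''\le0$ we have $U'<0$, so $M>0$ and $N>0$. On the interval where $U''>0$, which contains $y_0$, differentiation gives
$$\big(MU''^{-5/3}\big)'=\tfrac23\,U'D\,U''^{-8/3},\qquad (N/M)'=2U'^3D/M^2.$$
The first identity and $M(y_0)>0$ give $M>0$ on this interval. The second and $N(y_0)=0$ then give $N>0$ off $y_0$. The claim follows.

Consequently each set $\{\ell'>r\}$ is, up to a point, an interval $(\alpha_r,\beta_r)$ with $0\le\alpha_r\le s_0\le\beta_r\le\infty$. Write $F(k)=\sqrt k\int_0^\infty e^{-ks^2}\ell'(s)ds$ and $\Psi(k)=2\sqrt k\,e^{ks_0^2}F'(k)$. Differentiating and then using Fubini's theorem, we get
$$\Psi(k)=\int_0^\infty\Big[se^{k(s_0^2-s^2)}\Big]_{\alpha_r}^{\beta_r}dr,\qquad
\Psi'(k)=\int_0^\infty\Big[s(s_0^2-s^2)e^{k(s_0^2-s^2)}\Big]_{\alpha_r}^{\beta_r}dr.$$
Both endpoints contribute nonpositive terms to $\Psi'$, and $s_0<\beta_r<\infty$ on a set of positive measure. So $\Psi'<0$. In particular, $F''<0$ wherever $F'\ge0$, which gives the last assertion.

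If $s_0=0$, then $\Psi>0$. If $s_0>0$, then $0<\alpha_r<s_0$ on a set of positive measure, so $\Psi'$ is bounded away from zero and $\Psi\to-\infty$. Finally, $\ell'>\ell'(\infty)$ gives $F(k)>\frac{\sqrt\pi}2\ell'(\infty)=F(0+)$, so $\Psi$ is positive near $0$.\hfill\qed

\medskip
The lemma applies to $U_\lambda$. Indeed, with $T=\tanh y$,
$$U_\lambda'''=2T(1-T^2),\qquad U_\lambda''''=2(1-T^2)(1-3T^2)\le2(1-T^2)^2,$$
and $U_\lambda''\le T^2$ if $\lambda>1$. It also applies to $U_{\infty,a}(t)=(t^2-3a)^2/12$, $a\ge0$, for which $D=14t^2+6a$.

These quartics describe the critical window, as in the Curie--Weiss model \cite{EN78}. Let $R(y)=y^2/2-\log\cosh y$. For $a=\sqrt K(1-1/\lambda)$, put
$$U_{K,a}(t)=KU_\lambda(K^{-1/4}t)=KR(K^{-1/4}t)-\frac{at^2}2+Kf(\lambda).$$
We have $R(y)\sim y^4/12$ at $0$ and $R(y)\ge c\min(y^2,y^4)$. Thus, given $a_0$, there is $K_0$ such that $U_{K,a}(t)$ is jointly continuous for $K\in[K_0,\infty]$, $a\in[0,a_0]$, $t\in\RR$, and $U_{K,a}(t)-t^2$ is bounded below there. By dominated convergence,
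$$H_{K,a}(\kappa)=\log\Big(\sqrt\kappa\int_0^\infty e^{-\kappa U_{K,a}(t)}dt\Big)$$
and its derivatives in $\kappa>0$ are jointly continuous as well. By (\ref{hU}), $h(K\kappa)-H_{K,a}(\kappa)$ does not depend on $\kappa$.

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.} Lemma \ref{shape} provides $m_*(\lambda)$ and shows that $\bar h(m)=\max_{1\le k\le m}h(k)$ is concave and nondecreasing. By (\ref{frame})--(\ref{id}) and Jensen's inequality,
$$\log Z(\lambda)\le nf(\lambda)+\sum_ic_i\bar h(m_i)\le nf(\lambda)+d\,\bar h(n/d)=d\Lambda(m,\lambda).$$
As $e^{\lambda Q_k/2}$ is a submartingale, Doob's inequality gives (\ref{main}). If $m\le m_*(\lambda)$, then $\Lambda(m,\lambda)=z(m,\lambda)$, which gives the equality case.

Finally, take $a=1$, so that $K=(1-1/\lambda)^{-2}$, and let $\lambda\downarrow1$. Then $H'_{K,1}\to H'_{\infty,1}$, and the limit changes sign at a single point $\kappa_*\in(0,\infty)$. Hence $m_*(\lambda)/K\to\kappa_*$.\hfill\qed

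\medskip
\noindent\emph{Proof of Corollary \ref{co1}.} The minimizer of $U_\lambda$ is $y_0=\lambda u$, so $f(\lambda)-\lambda u^2/2=-\psi(u)$. The inequality now follows from (\ref{main}).

As $u\to1$, we have $\lambda\to\infty$ and $U_\lambda''\ge(1-o(1))/\lambda$ on $[\lambda/2,\infty)$. Hence $U_\lambda(y)\ge(1-o(1))(y-y_0)^2/(2\lambda)$ there, and $U_\lambda\ge\lambda/9$ on $[0,\lambda/2]$. By (\ref{hU}), $e^{h(k)}\le2+o(1)+\sqrt{k\lambda}\,e^{-k\lambda/9}=2+o(1)$, uniformly in $k\ge1$.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.} Here $m\ge2$ is an integer.

\emph{Step 1: estimates for $z$.} For $0<\lambda<1$, put $s=\lambda/(1-\lambda)$ and $b=1+s=1/(1-\lambda)$. Then
$$z(k,\lambda)=\tfrac12\log b-\varphi(k,s),\qquad\varphi(k,s)=-\log\EE e^{-kR(g\sqrt{s/k})}.$$
From $0\le R'''(y)\le2y$ for $y\ge0$ we get
$$0\le R\le y^4/12,\qquad0\le yR'\le y^4/3,\qquad yR'/2-R\le y^4/12.$$
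Reweighting the law of $g$ by a decreasing function of $|g|$ keeps its fourth moment at most $3$. Therefore
\begin{equation}\label{phi}
0\le\varphi\le\frac{s^2}{4k},\qquad0\le\partial_s\varphi\le\frac s{2k},\qquad\partial_kz\le\frac{s^2}{4k^2}.
\end{equation}
Assume from now on that $s\le\sqrt m/20$. Then $b^2/m\le0.6$ and $sb/m\le0.05$. So $q(\lambda):=2\partial_\lambda z(m,\lambda)=b-2b^2\partial_s\varphi$ satisfies
\begin{equation}\label{q}
0.95\,b\le q\le b,\qquad0.4\,s\le q-1\le s.
\end{equation}
Every $x\in(d,d+\sqrt{nd}/50]$ thus equals $dq(\lambda)$ for such a $\lambda$, and $s\sqrt d$ is comparable to $(x-d)/\sqrt d$. Since $z(m,\cdot)$ is convex and $\Lambda\ge z$, with equality at $\lambda$,
$$B:=B_{n,d}(x)=e^{dz(m,\lambda)-\lambda x/2}.$$

\emph{Step 2: complex parameters.} Let $0\le t\le\lambda/4$, $r=bt$, $\tau=\min(r,1/4)$ and $\omega=1+\mathrm i\tau$. Write $(\lambda+\mathrm it)\omega=\lambda'(1+\mathrm i\theta)$, so that
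$$\lambda'=\lambda-t\tau\in(0,\lambda],\qquad\theta=(t+\lambda\tau)/\lambda'\in[0,1).$$
Gaussian integration gives
$$Z(\lambda+\mathrm it)=\Big(\frac\omega{2\pi}\Big)^{d/2}\int_{\RR^d}e^{-\omega|y|^2/2}\prod_i\cosh\big(\sqrt{\lambda'(1+\mathrm i\theta)}\,\langle y,v_i\rangle\big)dy.$$
Put $\kappa=1-\theta^2$. For $w\ge0$, Taylor's formula gives
$$|1+(1+\mathrm i\theta)w|^2=1+2w+(2-\kappa)w^2\le(1+\kappa w)^{2/\kappa}.$$
By the product formula for $\cosh$, it follows that $|\cosh(\sqrt{1+\mathrm i\theta}\,y)|\le\cosh^{1/\kappa}(\sqrt\kappa\,y)$ for real $y$. Now apply (\ref{BL}), and use that $z(\cdot,\lambda')$ is concave and increasing:
$$\frac1d\log|Z(\lambda+\mathrm it)|\le\frac{\tau^2}4+\frac1d\sum_ic_iz(m_i/\kappa,\lambda')\le\frac{\tau^2}4+z(m/\kappa,\lambda').$$
Since $\theta\lambda'/(1-\lambda')\le r+s\tau$, integrating (\ref{phi}) in $k$ and (\ref{q}) in $\lambda$ yields
$$\frac1d\log|Z(\lambda+\mathrm it)|-z(m,\lambda)\le\frac{\tau^2}4+\frac{(r+s\tau)^2}{4m}-0.475\log(1+r\tau).$$
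If $r\le1/4$, the right side is at most $(0.25+0.15-0.46)r^2$. If $r>1/4$, its first two terms add up to at most $1/64+1/6400$, because $r\le s/4$. Hence
\begin{equation}\label{cf}
|Z(\lambda+\mathrm it)|\le e^{dz(m,\lambda)}\times\begin{cases}e^{-dr^2/20},&r\le1/4,\\(1+r/4)^{-d/5},&r>1/4.\end{cases}
\end{equation}

\emph{Step 3: the upper bound.} Let $d\PP_\lambda=e^{\lambda Q_n/2}d\PP/Z(\lambda)$. Then
\begin{equation}\label{tilt}
\PP(Q_n\ge x)=Z(\lambda)e^{-\lambda x/2}\,\EE_\lambda\big[e^{-\lambda(Q_n-x)/2}\mathbf 1_{\{Q_n\ge x\}}\big].
\end{equation}
Esseen's inequality \cite{E68} says that a variable $Y$ lies in a given interval of length $l$ with probability at most $Cl\int_{|t|\le1/l}|\EE e^{\mathrm itY}|dt$. Apply it to $Q_n/2$ under $\PP_\lambda$ with $l=4/\lambda$, and sum over consecutive intervals. For $d\ge6$, (\ref{cf}) gives
$$\PP(Q_n\ge x)\le\frac C\lambda e^{-\lambda x/2}\int_0^{\lambda/4}|Z(\lambda+\mathrm it)|dt\le\frac{CB}{s\sqrt d}.$$
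Together with (\ref{main}), this proves $p_{n,d}(x)\le CB/(1+s\sqrt d)$. For $d\le5$ the same bound follows from (\ref{pin}). Indeed, then $\PP(\chi_d^2\ge x)\le Cx^{d/2-1}e^{-x/2}$ and $1+s\sqrt d\le Cx$, while (\ref{phi}) gives $B\ge cx^{d/2}e^{-x/2}$.

\emph{Step 4: the lower bound.} For equal blocks, under $\PP_\lambda$ we have $Q^{=}=Y_1+\dots+Y_d$ with i.i.d.\ $Y_j$ of mean $q$. By (\ref{phi}), $\EE_\lambda e^{Y_1/(4b)}\le2$. By (\ref{cf}) with $d=1$ and $t\to0$, $\mathrm{Var}_\lambda Y_1\ge0.4\,b^2$. So $X_j=\pm(Y_j-q)/b$, with either sign, has variance bounded below and fourth moment bounded above. It follows that for an absolute constant $A\ge1$ and all $l\ge1$, $N\ge0$,
\begin{equation}\label{loc}
\PP_\lambda(0\le X_1+\dots+X_N\le Al)\ge c\min(1,l/\sqrt N).
\end{equation}
To see this, note that the moment bounds make the sum nonnegative with probability at least $c$. By Chebyshev's inequality it lies in $[0,A'\sqrt N]$ with probability at least $c/2$, for an absolute $A'$. This covers $Al\ge A'\sqrt N$. The Berry--Esseen theorem covers $Al<A'\sqrt N$ once $A$ is large enough.

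If $s\le A+2$, take $N=d$ and $l=1/\lambda$. Then (\ref{tilt}) gives
\begin{equation}\label{low}
\PP(Q^{=}\ge x)\ge cB/(1+s\sqrt d).
\end{equation}
Suppose that $s>A+2$, so that $m\ge100b^2$. By (\ref{loc}), $y=x-\sum_{j<d}Y_j$ lies in $[q,q+Ab]$ with $\PP_\lambda$-probability at least $c/\sqrt d$. For such $y$, the interval $[\sqrt y,\sqrt{y+1}]$ contains at least $c\sqrt{m/b}$ atoms $w$ of $W_m$. Stirling's formula gives $\PP(W_m=w)\ge cm^{-1/2}e^{-w^2/2-w^4/m}$. As $w^2\le Cb$ and $e^{z(m,\lambda)}\le\sqrt b$, each of these atoms has tilted mass at least $c/\sqrt{mb}$. Thus $\PP_\lambda(x\le Q^{=}\le x+1)\ge c/(b\sqrt d)$, and (\ref{low}) holds again.

This proves the theorem for $x>d$. Letting $x\downarrow d$ in (\ref{low}) gives $\PP(Q^{=}\ge d)\ge c$, and hence (\ref{comp}) for $x\le d$.\hfill\qed

\medskip
Theorem \ref{th3} requires a gain in (\ref{BL}). Put
$$\delta_i=\sum_jc_j\rho_{ij}^2(1-\rho_{ij}^2)\in[0,1].$$
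This vanishes exactly when every $u_j$ is parallel or orthogonal to $u_i$. Equality in (\ref{BL}) was studied by Barthe \cite{B98}, and dimension-dependent stability estimates for particular densities appear in \cite{BFH19}. We need a constant free of $d$. To get it, we keep the remainder in the Fisher information proof of (\ref{BL}), due to Carlen, Lieb and Loss \cite{CLL04} and Carlen and Cordero-Erausquin \cite{CC09}, and expand it in Hermite polynomials.

\begin{lemma}\label{stab}
Let $\mathcal K$ be a weakly compact set of laws on $\RR$ containing no normal law and no point mass. There is $\eta_{\mathcal K}>0$, depending only on $\mathcal K$, such that
$$\log\mathcal I(p)\le-\eta_{\mathcal K}\sum_{i:\,p_i\in\mathcal K}c_i\delta_i$$
whenever each density $p_i$ lies between positive multiples of two normal densities.
\end{lemma}

\noindent\emph{Proof.} Let $X$ have density proportional to the integrand in (\ref{BL}), and let $\nu_i$ be the law of $\langle X,u_i\rangle$. Put $X^t=X+\sqrt t\,G$, with $G$ independent of $X$. Write $\mathrm{Ent}$ for differential entropy and $\mathrm{KL}$ for relative entropy, and set
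$$\Delta(t)=\sum_ic_i\,\mathrm{Ent}\langle X^t,u_i\rangle-\mathrm{Ent}\,X^t.$$
All these quantities are finite, and computing $\mathrm{Ent}\,X$ gives
\begin{equation}\label{ent}
-\log\mathcal I(p)=\Delta(0)+\sum_ic_i\,\mathrm{KL}(\nu_i\,|\,p_i).
\end{equation}
For a law $\nu$, let $\sigma_{\nu,t}$ be the logarithmic derivative of the density of $\nu*N(0,t)$. Put $\sigma_i=\sigma_{\nu_i,t}(\langle X^t,u_i\rangle)$, and let $\sigma$ be the score vector of $X^t$. The function $\Delta$ is continuous at $0$, and it tends to $0$ at infinity because $\sum c_i=d$. By de Bruijn's identity,
$$\Delta(0)=\frac12\int_0^\infty\Big(\EE|\sigma|^2-\sum_ic_i\EE\sigma_i^2\Big)dt.$$
Let $w=\sum c_i\sigma_iu_i$. Since $\sigma_i$ is the conditional expectation of $\langle\sigma,u_i\rangle$ given $\langle X^t,u_i\rangle$, we have $\EE\langle\sigma,w\rangle=\sum c_i\EE\sigma_i^2$. As $\EE|\sigma-w|^2\ge0$, the integrand is at least $\EE[\sum c_i\sigma_i^2-|w|^2]$.

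Given $X$, expand $\sigma_i$ in the orthonormal Hermite polynomials of $\langle G,u_i\rangle$, with coefficients $\alpha_{ir}$. Then
$$\EE\Big[\sum_ic_i\sigma_i^2-|w|^2\,\Big|\,X\Big]=\sum_{r\ge0}\Big(\sum_ic_i\alpha_{ir}^2-\sum_{i,j}c_ic_j\alpha_{ir}\alpha_{jr}\rho_{ij}^{r+1}\Big).$$
The term $r=0$ is nonnegative because $(\sqrt{c_ic_j}\rho_{ij})$ is a projection. For $r\ge1$, the inequality $2|\alpha_{ir}\alpha_{jr}|\le\alpha_{ir}^2+\alpha_{jr}^2$ bounds the $r$th term below by
$$\sum_ic_i\alpha_{ir}^2\sum_jc_j\rho_{ij}^2\big(1-|\rho_{ij}|^{r-1}\big).$$
This is zero for $r=1$ and at least $\frac12\sum_ic_i\delta_i\alpha_{ir}^2$ for $r\ge2$. Therefore
$$\Delta(0)\ge\frac14\sum_ic_i\delta_i\int_1^2\mathcal N_t(\nu_i)\,dt,$$
where
$$\mathcal N_t(\nu)=\int\min_{\alpha,\beta\in\RR}\EE\big(\sigma_{\nu,t}(x+\sqrt t\,g)-\alpha-\beta g\big)^2\,\nu(dx).$$
In view of (\ref{ent}) and $\delta_i\le1$, it remains to show that $\int_1^2\mathcal N_t(\nu)dt+\mathrm{KL}(\nu\,|\,\mu)$ is bounded away from zero over all laws $\nu$ and all $\mu\in\mathcal K$.

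Suppose not. By compactness and Pinsker's inequality, there are $\nu_l\to\mu\in\mathcal K$ weakly and $t_l\to t\in[1,2]$ with $\mathcal N_{t_l}(\nu_l)\to0$. By tightness, the minimum in the definition of $\mathcal N_{t_l}(\nu_l)$ tends to zero along a bounded sequence of points $x_l$. Also $\sigma_{\nu_l,t_l}\to\sigma_{\mu,t}$ locally uniformly. On every bounded interval, $\sigma_{\mu,t}$ is thus an $L^2$-limit of affine functions, so it is affine. Then $\mu*N(0,t)$ is normal, and $\mu$ is normal or a point mass. This is a contradiction.\hfill\qed

\begin{lemma}\label{crit}
There are absolute constants $K_0$, $\lambda_0>1$ and $\eta\in(0,1/2)$, and a set $\mathcal K$ as in Lemma \ref{stab}, such that for $1\le\lambda\le\lambda_0$ and finite $K$ with $K_0\le K\le m_*(\lambda)+1$:
\begin{itemize}
\item[(i)] $cK^{-2}\le-h''\le CK^{-2}$ on $J=[(1-\eta)K,(1+\eta)K]$;
\item[(ii)] for $k\in J$, the density proportional to $\exp\{-kU_\lambda(K^{1/4}t/\sqrt k)\}$ belongs to $\mathcal K$;
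\item[(iii)] $\partial_\lambda z(K,\lambda)\le C\sqrt K$;
\item[(iv)] $h(K)\le\lim_{k\to\infty}h(k)+C$ if $\lambda>1$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} If $\lambda_0$ is close to $1$, then $a=\sqrt K(1-1/\lambda)$ is at most $a_0=\sqrt{\kappa_*+1}$. We use the joint continuity on $[K_0,\infty]\times[0,a_0]$ noted above.

The condition $K\le m_*(\lambda)+1$ means that $H_{K,a}'(1-1/K)\ge0$. This defines a compact set of pairs $(K,a)$, on which $H''_{K,a}(1-1/K)<0$ by Lemma \ref{shape}. Uniform continuity gives (i), after increasing $K_0$.

For (ii), let $\mathcal K$ consist of the laws with densities proportional to $\exp\{-\kappa U_{K,a}(t/\sqrt\kappa)\}$, where $\kappa\in[1/2,2]$, $K\in[K_0,\infty]$ and $a\in[0,a_0]$. This is a continuous image of a compact set, and no $U_{K,a}$ is quadratic.

For (iii), differentiating the integral for $z$ shows that $2\partial_\lambda z(K,\lambda)$ is at most $\sqrt K$ times the second moment of the density proportional to $e^{-U_{K,a}}$. That moment is bounded.

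For (iv), the positive zero $t_0$ of $U_{K,a}$ is bounded, and $U_{K,a}''(t_0)\le t_0^2$. Laplace's method gives $H_{K,a}(\infty)=\frac12\log(2\pi/U_{K,a}''(t_0))\ge-C$, while $H_{K,a}(1)\le C$.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th3}.} Let $m_0\ge K_0$ be a large integer, and decrease $\lambda_0>1$ so that $m_*(\lambda)\ge m_0$ for $\lambda\le\lambda_0$. If $m$ is an integer and either $\lambda\le1$ or $m\le m_0$, then $\Lambda=\Lambda^\circ=z$ at $(m,\lambda)$, and Theorem \ref{th1} applies. So let $m\ge m_0$ and $1\le\lambda\le\lambda_0$.

Put $K=\min(\lfloor m\rfloor,k_*)$. Then $m_0\le K\le m_*(\lambda)+1$, so Lemma \ref{crit} applies. Let $L$ be the affine function with $L(K)=h(K)$ and slope $\max(h(K+1)-h(K),0)$. Since $h$ is unimodal,
$$\Lambda^\circ(m,\lambda)=mf(\lambda)+L(m).$$
The function $\chi=h-L$ is concave on $J$, with $\chi(K)=0$ and $\chi(K\pm1)\le0$. The last inequality is clear if $K=k_*$; otherwise $\chi(K+1)=0$ and it follows from concavity. So $\chi'$ has a zero in $[K-1,K+1]$, and $\chi\le0$ on the rest of $J$. For large $m_0$, Lemma \ref{crit}(i) now gives
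\begin{equation}\label{chi}
\chi(k)\le CK^{-2}\operatorname{dist}(k,\mathbf Z)\quad(k\in J),\qquad\chi(k)\le-c\quad(k\notin J).
\end{equation}
Indeed, the second bound holds at the endpoints of $J$. It extends beyond them because $h'$ decreases on $(0,m_*)$ and is negative afterwards, while $L'\ge0$.

Let $T=\{i:m_i\in J\}$. For $i\in T$, put $\pi_i=\sum_{j\notin T}c_j\rho_{ij}^2$ and define an effective block size by
$$\bar m_i=\sum_{j\in T}c_j\rho_{ij}^2\,m_j+\pi_im_i=\sum_{j\in T}\rho_{ij}^2+\pi_im_i.$$
By (\ref{frame}), this is a convex combination of points of $J$. Jensen's inequality and the symmetry of $c_ic_j\rho_{ij}^2$ give
$$\sum_{i\in T}c_i\chi(m_i)\le\sum_{i\in T}c_i\chi(\bar m_i).$$
Since $m_j\le2K$ for $j\in T$,
$$\operatorname{dist}(\bar m_i,\mathbf Z)\le2\sum_{j\in T}\rho_{ij}^2(1-\rho_{ij}^2)+2K\pi_i\le4K\delta_i+2K\pi_i.$$
Also $\sum_{i\in T}c_i\pi_i\le\sum_{j\notin T}c_j$. Thus (\ref{chi}) implies
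\begin{equation}\label{gain}
\sum_ic_i\chi(m_i)\le\frac CK\sum_{i\in T}c_i\delta_i+\Big(\frac CK-c\Big)\sum_{j\notin T}c_j.
\end{equation}
On the other hand, $\mathcal I(p)$ is unchanged by a common dilation of the densities. Those in (\ref{id}) are proportional to $\exp\{-m_iU_\lambda(t\sqrt{\lambda/m_i})\}$. By Lemma \ref{crit}(ii) and Lemma \ref{stab},
$$\log\mathcal I(p)\le-\eta_{\mathcal K}\sum_{i\in T}c_i\delta_i.$$
For large $m_0$, this loss outweighs (\ref{gain}). Then (\ref{id}) and (\ref{frame}) yield
$$\log Z(\lambda)\le nf(\lambda)+\sum_ic_iL(m_i)\le nf(\lambda)+dL(m),$$
which is (\ref{int}).

A block design has $\log Z(\lambda)=nf(\lambda)+\sum_jh(k_j)$. This gives equality when $m\le k_*$. When $m>k_*$, the stated design falls short by $h(k_*)-h(N)$, where $N>k_*$ is the size of its last block. As $h(N)\ge\lim_{k\to\infty}h(k)$, this is at most $C$ by Lemma \ref{crit}(iv).\hfill\qed

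\medskip
\noindent\emph{Proof of Theorem \ref{th4}.} By (\ref{main}), all limit points are at least $I(m,q)$. For the other direction, let $w$ be a probability vector on $\{1,\dots,\lceil m\rceil\}$ with mean $\bar k\le m$. Take $d-1$ blocks whose sizes have limiting frequencies $w$, and put the remaining observations in the last block. Then for all real $\lambda$,
$$\frac1d\log Z(\lambda)\to\Gamma_w(\lambda)=\sum_kw_k\log\EE e^{\lambda W_k^2/2}+(m-\bar k)f(\lambda),$$
where $f=0$ on $(-\infty,1]$. The function $\Gamma_w$ is continuously differentiable, with $2\Gamma_w'(0)=1$ and $2\Gamma_w'(\infty)=m$. By the G\"artner--Ellis theorem \cite{DZ98},
$$\frac1d\log\PP(Q_n\ge qd)\to\inf_{\lambda\ge0}\{\Gamma_w(\lambda)-\lambda q/2\}.$$
Now $\Gamma_w(\lambda)$ is convex in $\lambda$ and affine in $w$, which ranges over a compact convex set. Also $\max_w\Gamma_w\ge\Lambda^\circ(m,\cdot)$. By the minimax theorem, some $w$ makes the last limit at least $-I^\circ(m,q)$.

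Since $\log\cosh\sqrt y$ is concave, $z$ increases in $k$. Rounding $k$ up gives $\Lambda(m,\lambda)\le\Lambda^\circ(m+1,\lambda)$, so $I^\circ(m+1,q)\le I(m,q)$.

Next, the function $\Theta(\lambda)=\lambda q/2-\Lambda^\circ(m,\lambda)$ is concave, and $\Theta(0)=0$. Taking $k=1$ in the definition of $\Lambda^\circ$ gives
$$\Theta(\lambda_0)\le\lambda_0(q-1)/2-(m-1)f(\lambda_0)\le0$$
in cases (a) and (b), if $c$ is small. So $\Theta$ attains its maximum in $[0,\lambda_0]$, and Theorem \ref{th3} with Markov's inequality settles (a). In case (b), a large $C$ forces $m\ge m_0+1$. By Lemma \ref{crit}(iii), it also makes the left derivative of $\Theta$ at $1$ positive. The maximum is then attained at some $\lambda\in[1,\lambda_0]$, and Theorem \ref{th3} applies again.

Finally, let $m$ be an integer in case (b). By Cram\'er's theorem, the rate of $Q^{=}$ is $\sup_{\mu\ge0}\{\mu q/2-z(m,\mu)\}$, which is at least $I^\circ(m,q)$. If equality held, then at the above $\lambda$ we would have $\Lambda^\circ(m,\lambda)=z(m,\lambda)$ and $q=2\partial_\lambda z(m,\lambda)$. The first relation gives $h(m)\ge h(m-1)$, hence $m\le m_*(\lambda)+1$. The second then contradicts Lemma \ref{crit}(iii), once the constant in (b) is large enough.\hfill\qed

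\end{document}
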